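# Short Proofs that the Convergence Results for Generalized Pattern Search are Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet (2004) used six examples in one and two variables to show that the convergence theory of generalized pattern search is tight. We give short, self-contained proofs of all six conclusions from three constructions. The fractional parts of the multiples of an irrational number show that neither rationality requirement can be dropped. As in the original, the objective used for the mesh update parameter is discontinuous. One lemma on coordinate search yields continuously differentiable examples with a segment of limit points and with a non-stationary limit point. One inequality yields two Lipschitz, everywhere differentiable examples in which the iterates converge to a point with non-zero gradient. In the two-variable example, that point is not Clarke stationary.

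**Keywords:** pattern search algorithms, coordinate search, counterexamples, convergence analysis, Clarke derivatives

## 1. Introduction

Generalized pattern search (GPS) seeks a minimizer of a function $f$ on $\mathbb R^n$ by comparing its values on a mesh of variable size $\Delta_k$. Its convergence theory is due to Torczon (1997) and to Audet and Dennis (2003). If the iterates $x_k$ are bounded, then $\liminf_k\Delta_k=0$. If $f$ is also continuously differentiable, then

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{1}$$

For $f$ Lipschitz near $\hat x$, the theory uses the generalized derivative and generalized gradient of Clarke (1990):

$$f^\circ(\hat x;v)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t},\qquad \partial f(\hat x)=\{s: s^Tv\le f^\circ(\hat x;v)\text{ for all }v\}.$$

If $\hat x$ is a limit of failed iterations whose mesh sizes tend to zero, then $f^\circ(\hat x;\cdot)\ge0$ on a positive spanning set. This is weaker than *Clarke stationarity*, which means $0\in\partial f(\hat x)$.

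Audet (2004) proved that these results are tight by means of six examples, labelled A to F. Other examples in the literature address related questions. Kolda, Lewis and Torczon (2003) show coordinate search stalling at a kink of a convex function, where no gradient exists. Audet, Bouchet and Bourdin (2024) obtain convergence to a point of discontinuity. Huang and Zhang (2026) study non-convergence with random directions. We know of no other proof of the six conclusions, so we compare ours with the original.

The main savings are in the three most laborious examples.

- The original Example C uses a three-piece function, a state-dependent choice of directions and tables of function values. We obtain it from Example D, by letting the mesh size grow and adding a term that vanishes at every trial point.
- The original Example E glues together infinitely many cubics. We use the single formula $x+3x^2\sin^2(\pi/x)$.
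- The original Example F needs a new piecewise function, a squeezing lemma and the computation of a generalized gradient. We add a linear variable to Example E.

The gains in A, B and D are more modest. We keep Audet's orbit in B and, up to a reflection, his function in D, and we shorten their verification. The alternation of failed polls and successful searches in E and F is also his.

Section 2 recalls the algorithm and states the theorem. Sections 3, 4 and 5 each prove two of its parts, and Section 6 concludes.

**Notation.** $\mathbb N=\{0,1,2,\dots\}$ and $[t]_+=\max\{t,0\}$. Points of $\mathbb R^2$ are written $(a,b)$, and $e_1,e_2$ are the coordinate vectors.

## 2. Generalized pattern search

### 2.1. The algorithm

We use the formulation of Audet and Dennis (2003). The data are:

- a point $x_0$ and a mesh size $\Delta_0>0$;
- a matrix $D=GZ$, where $G\in\mathbb R^{n\times n}$ is non-singular and the columns of the *integer* matrix $Z\in\mathbb Z^{n\times m}$ positively span $\mathbb R^n$;
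- a *rational* number $\tau>1$, and integers $w^-\le-1$ and $w^+\ge0$.

Iteration $k$ has three steps.

1. SEARCH. Evaluate $f$ at finitely many points, possibly none, of the mesh $\{x_k+\Delta_kDz:z\in\mathbb N^m\}$.
2. POLL. If no value below $f(x_k)$ was found, evaluate $f$ at the points $x_k+\Delta_kd$, where $d$ runs over a positive spanning set $D_k$ of columns of $D$. One may stop at the first improvement.
3. UPDATE. If some trial point has value below $f(x_k)$, the iteration *succeeds*: $x_{k+1}$ is such a point, and $\Delta_{k+1}=\tau^w\Delta_k$ for an integer $w\in[0,w^+]$. Otherwise it *fails*: $x_{k+1}=x_k$, and $\Delta_{k+1}=\tau^w\Delta_k$ for an integer $w\in[w^-,-1]$.

For continuously differentiable $f$ with a bounded initial level set, Torczon (1997) replaces the limit inferior in (1) by a limit under three more requirements:

(i) the vectors $z$ that generate the trial points are uniformly bounded;

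(ii) $\Delta_k\to0$;

(iii) $f(x_{k+1})\le f(x_k+\Delta_kd)$ for all $k$ and all $d\in D_k$.

In every example below, $G=I$, $D_k=D$ and $w^-=-1$, so a failure divides the mesh size by $\tau$. A success leaves the mesh size unchanged unless we say otherwise.

### 2.2. What the examples show

**Theorem 2.1.** *Each of the following occurs in a run with bounded iterates.*

**A.** *For any irrational $\theta>0$, if $D=[-1,\ \theta]$ is allowed, then $\Delta_k$ can remain constant on a linear function of one variable.*

**B.** *For any irrational $\tau>1$, if this value is allowed, then $\Delta_k$ can remain in $\{1,\tau\}$ on a bounded, discontinuous function of one variable.*

**C.** *On a continuously differentiable function on $\mathbb R^2$, GPS with an empty SEARCH can satisfy (i) and (iii) and have infinitely many limit points, one of which has non-zero gradient.*

**D.** *On a continuously differentiable function on $\mathbb R^2$, GPS with an empty SEARCH can satisfy (i)–(iii) and have a whole segment of limit points.*

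**E.** *On a Lipschitz, everywhere differentiable function on $\mathbb R$, GPS can converge to a Clarke stationary point with non-zero derivative.*

**F.** *On a Lipschitz, everywhere differentiable function on $\mathbb R^2$, GPS can converge to a point $\hat x$ with $\nabla f(\hat x)\neq0$ and $0\notin\partial f(\hat x)$.*

These are the conclusions of Audet (2004), in the same dimensions. Requirement (iii) in C and differentiability everywhere in F are small additions. The proofs use none of the convergence results quoted above.

## 3. The two rationality requirements

For irrational $\theta>0$, put

$$y_j=j\theta-\lfloor j\theta\rfloor\in[0,1),\qquad j\in\mathbb N.$$

These numbers are distinct, since $y_i=y_j$ makes $(i-j)\theta$ an integer.

### 3.1. Example A: Irrational directions

Every sequence of distinct reals has a strictly monotone subsequence. Let $(u_k)$ be one for $(y_j)$. Take $f(x)=x$ if it decreases and $f(x)=-x$ if it increases. Set $D=[-1,\ \theta]$, $\tau=2$, $x_0=u_0$ and $\Delta_0=1$. At iteration $k$ the SEARCH proposes $u_{k+1}$.

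**Theorem 3.1.** *For all $k$, $x_k=u_k\in[0,1)$ and $\Delta_k=1$.*

**Proof:** Both $j$ and $\lfloor j\theta\rfloor$ are non-decreasing in $j$, so $u_{k+1}-u_k=p\theta-q$ with $p,q\in\mathbb N$. Hence $u_{k+1}$ lies on the mesh of size $1$ around $u_k$. It has a lower value than $u_k$, so every iteration succeeds. □

### 3.2. Example B: An irrational mesh update parameter

Let $\theta=\tau>1$ be irrational. The points $y_j\in[0,1)$ and $y_j+\tau\in[\tau,\tau+1)$ are all distinct, so we may define

$$f(y_j)=\frac1{2j+1},\qquad f(y_j+\tau)=\frac1{2j+2},\qquad f=1\ \text{ elsewhere}.$$

Set $D=[1,\ -1]$, $w^+=1$, $x_0=y_0$ and $\Delta_0=\tau$.

**Theorem 3.2.** *There is a run in which, for $j=0,1,2,\dots$, the pair $(x_k,\Delta_k)$ moves as follows:*

$$(y_j,\tau)\ \to\ (y_j+\tau,\tau)\ \to\ (y_j+\tau,1)\ \to\ (y_{j+1},\tau).$$

**Proof:** The first and third moves lower $f$, and their displacements are integer multiples of the current mesh size. They can therefore be made by the SEARCH, with $w=0$ and $w=1$ respectively.

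For the second move, leave the SEARCH empty. The poll point $y_j$ is worse than the incumbent. The other poll point is $y_j+2\tau>\tau+1$, where $f=1$. So the iteration fails. □

## 4. Runs with infinitely many limit points

Both examples in this section use coordinate search. The SEARCH is empty, $D=[I,\ -I]$ and $\tau=2$. All four poll points are evaluated, and the best one is accepted if it improves on the incumbent. Thus (i) and (iii) hold. We start from $x_0=(0,-\frac23)$ with $\Delta_0=1$, and treat successes by one of two rules.

- *Keeping rule:* the mesh size is unchanged.
- *Doubling rule* ($w^+=1$): the mesh size is doubled if the previous iteration also succeeded, in the same direction. Otherwise it is unchanged.

The doubling rule is a known heuristic; see Hough, Kolda and Torczon (2001). Consider the continuously differentiable function

$$F(a,b)=b^2+(1-a)^2[b]_+^2+a^2[-b]_+^2 .$$

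To follow the iterates we need three of its properties.

**(P1)** $F$ is invariant under the half-turn $\sigma(a,b)=(1-a,-b)$.

**(P2)** For fixed $b>0$, $F(a,b)$ is a strictly increasing function of $|1-a|$.

**(P3)** If $0\le a\le1$ and $|b'|\ge2|b|>0$, then $F(a',b')>F(a,b)$ for every $a'$.

The first two can be read off the formula. The third holds because $F(a',b')\ge4b^2>2b^2\ge F(a,b)$.

**Lemma 4.1.** *Under either rule, the run on $F$ consists of finite cycles $\ell=0,1,2,\dots$. Put $\delta=2^{-\ell}$. An even cycle starts at $(0,-2\delta/3)$ with mesh size $\delta$, visits the points $(a,\delta/3)$ for*

$$a=0,\delta,2\delta,3\delta,\dots,1\quad\text{(keeping)},\qquad a=0,\delta,2\delta,4\delta,\dots,1\quad\text{(doubling)},$$

*and then fails at $(1,\delta/3)$ until the mesh size is $\delta/2$. It has no other failures. An odd cycle is the image of this description under $\sigma$.*

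**Proof:** Start at $(0,-2\delta/3)$ with mesh size $\delta$, either initially or after a failure. One poll point is $(0,\delta/3)$. The other three and the incumbent have $|b|\ge2\delta/3$, so $(0,\delta/3)$ is accepted by (P3).

While $b=\delta/3$ and the mesh size is at least $\delta$, both vertical poll points have $|b'|\ge2\delta/3$ and are rejected by (P3). By (P2), the method is then simply minimizing $|1-a|$ by horizontal steps. These steps have lengths $\delta,\delta,\delta,\dots$ under the keeping rule and $\delta,\delta,2\delta,4\delta,\dots$ under the doubling rule. In both cases they land exactly on $a=1$. There the poll fails until the mesh size is $\delta/2$.

The final point $(1,\delta/3)$ equals $\sigma(0,-2\delta'/3)$ with $\delta'=\delta/2$. Since $\sigma$ preserves $F$, maps poll sets to poll sets and respects both rules, the argument repeats in mirrored form with $\delta'$. The lemma follows by induction. □

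In particular, the iterates stay in $[0,1]\times[-\frac23,\frac23]$, and every mesh size is of the form $2^{-i}$ with $i\in\mathbb N$.

### 4.1. Example C: A non-stationary limit point

Use the doubling rule on the continuously differentiable function

$$f(a,b)=F(a,b)+h(a),\qquad h(a)=\left(a-\tfrac12\right)\left[1-(4a-2)^2\right]_+^2 .$$

The term $h$ vanishes at $\frac12$ and outside the interval $(\frac14,\frac34)$, and $h'(\frac12)=1$.

**Theorem 4.2.** *The run on $f$ coincides with the run on $F$. Every point $(2^{-i},0)$, $i\in\mathbb N$, is a limit point, and $\nabla f(\frac12,0)=e_1$.*

**Proof:** Consider an even cycle of the run on $F$. A poll centered at an abscissa $0<a<1$ has mesh size $a$, which is a power of two, so it involves only the abscissas $0$, $a$ and $2a$. All other polls are centered at abscissa $0$ or $1$. Hence every point evaluated has its abscissa in

$$S=\{0,1\}+\{0,\pm1,\pm\tfrac12,\pm\tfrac14,\dots\}.$$

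Since $S=1-S$, this also holds in odd cycles.

The only element of $S$ in $(\frac14,\frac34)$ is $\frac12$, so $h=0$ on $S$. The algorithm therefore receives the same values from $f$ as from $F$, and the runs coincide.

By Lemma 4.1, each even cycle $\ell\ge i$ visits $(2^{-i},2^{-\ell}/3)$, which gives the stated limit points. Finally $\nabla F(\frac12,0)=0$, because $F\ge0=F(\frac12,0)$. Thus $\nabla f(\frac12,0)=h'(\frac12)e_1=e_1$. □

### 4.2. Example D: A segment of limit points

Now use the keeping rule on $F$ itself.

**Theorem 4.3.** *Requirements (i)–(iii) hold, and the set of limit points is $[0,1]\times\{0\}$.*

**Proof:** Throughout cycle $\ell$ the mesh size is $2^{-\ell}$, which gives (ii). The iterates of that cycle satisfy $|b|<2^{-\ell}$, and their abscissas are exactly the multiples of $2^{-\ell}$ in $[0,1]$. □

Parts C and D are now proved. The next remark is not needed for Theorem 2.1.

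**Remark 4.4.** Audet describes his function in Example D as convex with bounded level sets. It has neither property: it vanishes on a line, and the Hessian of $(1+a^2)b^2$ has determinant $4b^2(1-3a^2)$. Both properties can nevertheless be arranged. Put

$$\Phi(s,b)=\int_0^1\left[b-t(9-s^2)\right]_+^2dt,\qquad \tilde F(a,b)=\Phi(1-a,b)+\Phi(a,-b).$$

The integrand is convex in $(s,b)$ and continuously differentiable, so $\tilde F$ is convex and continuously differentiable. Its level sets are bounded because $\Phi(s,b)\ge\frac12[b-9+s^2/2]_+^2$.

All trial points in Lemma 4.1 lie in the box $[-1,2]\times[-2,2]$, so (P1)–(P3) are needed only there. For $|s|,|b|\le2$ we have $\Phi(s,b)=[b]_+^3/(27-3s^2)$. On the box this gives (P2) and $|b|^3/27\le\tilde F\le|b|^3/15$, hence (P3). Property (P1) is clear, and $\tilde F\ge0=\tilde F(\frac12,0)$. Thus Theorems 4.2 and 4.3 hold with $\tilde F$ in place of $F$. Since $h$ is bounded, $\tilde F+h$ also has bounded level sets.

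## 5. Convergence to a point with non-zero gradient

Both remaining examples are built on

$$g(x)=x+3x^2\sin^2(\pi/x),\qquad g(0)=0 .$$

This is a variant of the familiar function $x+x^2\sin(1/x)$; see Li, So and Ma (2020) for its use in illustrating Clarke stationarity.

**Lemma 5.1.** *The function $g$ is Lipschitz and differentiable on $\mathbb R$, with $g'(0)=1$. If $x=1/N$ for an integer $N\ge2$, and $\Delta=x^2/2$, then*

$$g(x)=x\qquad\text{and}\qquad g(x\pm\Delta)\ge x+\Delta. \tag{2}$$

**Proof:** The bound $0\le g(t)-t\le3t^2$ gives $g'(0)=1$. For $t\ne0$,

$$g'(t)=1+6t\sin^2(\pi/t)-3\pi\sin(2\pi/t).$$

Since $|t\sin(\pi/t)|\le\pi$, we get $|g'|\le1+9\pi$, so $g$ is Lipschitz.

Clearly $g(x)=x$ and $g(x+\Delta)\ge x+\Delta$. The point $y=x-\Delta$ satisfies $y\ge\frac34x$ and

$$\frac1y=N+\frac N{2N-1},\qquad \frac12\le\frac N{2N-1}\le\frac23 .$$

Hence $\sin^2(\pi/y)\ge\frac34$, and $g(y)-y\ge3\cdot\frac9{16}\cdot\frac34\,x^2>x^2=2\Delta$. □

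### 5.1. Example E: A Clarke stationary limit in one variable

Take $f=g$, $D=[1,\ -1]$, $\tau=4$, $x_0=\frac12$ and $\Delta_0=\frac18$. The SEARCH is empty when $k$ is even and proposes $x_k/2$ when $k$ is odd.

**Theorem 5.2.** *For all $j\in\mathbb N$, $x_{2j}=x_{2j+1}=2^{-(j+1)}$ and $\Delta_{2j}=x_{2j}^2/2$. The iterates converge to $0$, where $g'(0)=1$ and $0\in\partial g(0)$.*

**Proof:** Suppose that an even iteration starts at $x=1/N$, with $N\ge2$ an integer, and has mesh size $x^2/2$. This is true for $k=0$. By (2) the poll fails, and the mesh size becomes $x^2/8$. The SEARCH point $x/2=x-4N\cdot x^2/8$ lies on the new mesh, and it is accepted since $g(x/2)=x/2<g(x)$. The next even iteration starts at $x/2$ with mesh size $(x/2)^2/2$, which completes the induction.

Letting $N\to\infty$ in (2) gives $g^\circ(0;\pm1)\ge1$, so $0\in\partial g(0)$. □

### 5.2. Example F: A limit in two variables that is not Clarke stationary

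Inequality (2) has a margin of $\Delta$ that Example E did not need. We use it to add a variable. The function

$$f(a,b)=g(a)+b$$

is Lipschitz and differentiable on $\mathbb R^2$. Take $D=[e_1,\ e_2,\ -e_1-e_2]$ and $x_0=(\frac12,0)$. Keep $\tau$, $\Delta_0$ and the SEARCH of Example E.

**Theorem 5.3.** *The iterates converge to the origin, where $\nabla f(0)=(1,1)$ and $0\notin\partial f(0)$.*

**Proof:** With $x$ and $\Delta$ as in Lemma 5.1, the poll around $(x,0)$ returns the values

$$g(x+\Delta),\qquad x+\Delta,\qquad g(x-\Delta)-\Delta .$$

By (2), none is below $f(x,0)=x$. The SEARCH steps of Example E are still on the mesh, because $-e_1$ is the sum of two columns of $D$. The run is therefore that of Example E, placed on the axis $b=0$.

The gradient at the origin is $(g'(0),1)=(1,1)$. Every difference quotient of $f$ in the direction $-e_2$ equals $-1$. Hence $f^\circ(0;-e_2)=-1$, and $0\notin\partial f(0)$. □

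This completes the proof of Theorem 2.1.

As Audet observed, the second variable is necessary. Let $n=1$, let $\hat x$ be a limit of failed iterations whose mesh sizes tend to zero, and let $f$ be Lipschitz near $\hat x$. Each of those polls gives a non-negative difference quotient on both sides of the incumbent. So $f^\circ(\hat x;\pm1)\ge0$, that is, $0\in\partial f(\hat x)$.

## 6. Discussion

Examples C and F both exploit how little of the objective a run sees. In C, the trial points approach $(\frac12,0)$ only along a vertical line, so the horizontal derivative there can be changed freely. In F, the only direction that lowers $b$ also moves $a$, and the oscillation of $g$ cancels the gain.

Examples C and D use the same algorithm except for the update after a success. Together with Remark 4.4, Example C shows that requirement (ii) cannot be removed from Torczon's stronger theorem, even for coordinate search with complete polling.

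Audet (2004) asked whether the behavior in Example B can occur with a continuous objective. We do not address that question.
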